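# Exact recovery of phases, sources and scatterers from one polarization image

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Stokes parameters of light, measured at one frequency on an arbitrarily small planar array, determine the amplitudes and phases of the scattered field. The light comes from a randomly driven dipole with unknown polarization state, and the scatterer is arbitrary. The only hypothesis is a geometric condition on the source position, which is sharp when the scatterer is confined to a ball or to a finite set. Recovery is Hölder stable for a fixed scatterer and a known source with at most two polarization directions. In general we find the optimal modulus of continuity, which misses being Hölder by a double logarithm in the exponent. As a consequence, one image determines the positions and polarizability tensors of point scatterers, with all multiple scattering included. One image also separates unknown incoherent sources that shine simultaneously. For suitable infinite families of sources, it determines a three dimensional refractive index.

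## 1. Introduction

A scene is lit by a randomly driven electric dipole, and a polarimetric camera records the light that reaches a planar array. We ask how much this recording says about the scene. At a fixed frequency the camera gives the coherency matrix
$$\Psi=\langle E_\parallel E_\parallel^*\rangle ,$$
or equivalently the four Stokes parameters. Here $E_\parallel$ is the part of the electric field that is tangent to the array and $\langle\cdot\rangle$ is the expectation.

Bardsley, Cassier and Guevara Vasquez [1] compared this measurement with the *full data*, which is the complex response of the scene to each dipole moment of the source. With two source polarizations, the full data has eight real numbers per receiver and $\Psi$ has four. What is missing is a unitary matrix that varies from one receiver to the next. They proved that this loss does not affect Kirchhoff images of point scatterers in the high frequency limit, when finitely many terms of the Born series are kept. From these images they estimated a $2\times2$ projection of each polarizability tensor.

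This leaves open whether any information is lost at all. We show that none is, under a geometric condition that allows the source positions of [1] and many others. The following results hold at any one frequency, on any array, and for scatterers of any strength.

- The coherency matrix determines the polarization state of the source and the full data (Theorem 1). The scene may fluctuate, depolarize, or emit light of its own.
- Noise of size $\epsilon$ causes an error of order at most $\epsilon^{\theta/\log\log(1/\epsilon)}$, and this rate is optimal up to the value of $\theta$. For the sources and fixed scatterers of [1] the error is $O(\epsilon^\theta)$ (Theorem 2 and Proposition 1).
- In the Foldy–Lax model the data determines the scatterer positions, and each polarizability tensor on all the fields that excite it. If these fields span $\mathbb C^3$, the whole tensors are recovered with Lipschitz stability (Theorem 3).
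- If unknown incoherent sources shine together, one image determines each source and its full data. With suitable sources it determines an inhomogeneous medium (Theorem 4).

Our strategy uses the fact that the distance from a receiver to the source is a square root. We move the receiver along a complex loop that changes the sign of this distance and restores all the distances to the scatterer. This turns the outgoing reference wave into an incoming one and leaves the scattered wave unchanged. Thus the data contains a second hologram of the same scene, made with a different reference wave. The term that is quadratic in the scattered field cancels in the difference of the two holograms. The remaining terms oscillate at different rates and can be separated exactly.

### 1.1. Related work

The method of [1] builds on Kirchhoff migration of scalar intensities [2] and on the imaging of dipoles from data with phases [3]. The Foldy–Lax problem is proposed in [1] as future work.

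For scalar waves with a plane reference wave, uniqueness from one hologram was proved by Maretzke [9] in the Fresnel approximation and by Novikov [11] for the Helmholtz equation; see also [10]. Novikov's argument follows rays to infinity, where the plane wave dominates the scattered wave. A spherical reference wave does not dominate. For that case Novikov and Sivkin [13] obtained approximate formulas, and they gave an example of non-uniqueness in which the scattered wave originates at the source. Our treatment of infinity is in the spirit of [11, 12] and of the Atkinson–Wilcox expansion [16].

Other uniqueness theorems for phaseless scattering use a band of frequencies [8] or coherent superpositions of controlled sources, as in the electromagnetic results of [17]. Olmos-Trigo [14] recovers phases from Stokes parameters for lossless axisymmetric objects with a single multipole order.

The closest technique is that of Wang and Liao [15]. They treat the scalar problem with sources and receivers that range independently over the same analytic surface. They separate the terms of the intensity using the sign change of the continued distance as the receiver passes through the source, and they recover the phase with Hölder stability. In our problem there is one exposure, no receiver can reach the source, and the ambiguity is a unitary matrix. We obtain a sign change at a complex branch point instead. To our knowledge, even the scalar version of Theorem 1 is new.

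The idea of encoding infinitely many experiments in one, through a sum of point sources, appears for the wave equation in [7].

### 1.2. Contents

Section 2 describes the data and the geometric condition. Uniqueness is proved in Section 3 and stability in Section 4. We apply these results to point scatterers in Section 5, and to unknown sources and extended media in Section 6. Section 7 discusses what remains open. Three technical proofs are given in the appendices.

## 2. Problem setup

The wavenumber $k>0$ is fixed. The array $\mathcal A$ is a nonempty bounded open subset of the plane $\Sigma=\{x_3=0\}$, and $\|\cdot\|_{\mathcal A}$ is the supremum norm on it. We write $P=[e_1,e_2]^T$, so that $E_\parallel=PE$. The dot product is bilinear.

The outgoing Green function of $\nabla\times\nabla\times-k^2$ is $G(x,y)=\Gamma(x-y,|x-y|)$, where
$$\Gamma(r,R)=\frac{e^{ikR}}{4\pi k^2R^5}\left[R^2a(R)I-b(R)\,rr^T\right],\tag{1}$$
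$$a(R)=k^2R^2+ikR-1,\qquad b(R)=k^2R^2+3ikR-3 .$$
At real points it satisfies
$$G(x,y)^*=\overline{G(x,y)}=-\Gamma(x-y,-|x-y|).\tag{2}$$

The source is at $x_s\notin\Sigma$, and the scene occupies a compact set $K\subset\{x_3>0\}$. The total field is
$$E(x)=G(x,x_s)j+E'(x),\qquad E'(x)=\int_K G(x,y)f(y)\,d\nu(y).\tag{3}$$
Here $\nu$ is a finite positive measure, and $j$ and $f(y)$ are random vectors in $\mathbb C^3$ with finite second moments. Their correlations are arbitrary. We say that $E'$ is *radiated by $K$*, and we assume that its *strength* $\int\langle|f|^2\rangle^{1/2}d\nu$ is finite.

This model covers every outgoing field $E'$ defined outside $K$, once $K$ is replaced by an arbitrarily small closed neighborhood. Indeed, one can take $f=(\nabla\times\nabla\times-k^2)(\chi E')$, where the cutoff $\chi$ vanishes near $K$ and equals one outside the neighborhood.

### 2.1. The full data problem

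We define the full data by
$$J=\langle jj^*\rangle,\qquad W(x)=\langle E'(x)j^*\rangle .$$
Measuring $W$ directly would require a phase reference shared by the source and the receivers. For a fixed linear scatterer we have $E'=\Pi j$ with a deterministic matrix field $\Pi$. Then $W=\Pi J$, which gives the complex response to every dipole moment that the source produces. In [1] the matrix $J$ has rank two, and the aim of the preprocessing is to approximate the restriction of $P\Pi$ to the range of $J$.

### 2.2. The polarization data problem

We measure only $\Psi=P\langle EE^*\rangle P^T$ on $\mathcal A$. With the notation $G=G(x,x_s)$ and $B=\langle E'E'^*\rangle$, this is
$$\Psi=P\left(GJ\bar G+W\bar G+GW^*+B\right)P^T.\tag{4}$$
The problem is to find $J$ and $W$.

### 2.3. A geometric condition on the source

Let $x(t)=x_0+te$, with $|e|=1$, parametrize a line $\ell\subset\Sigma$. For $y\in\mathbb R^3$ put
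$$\zeta(y)=(y-x_0)\cdot e+i\operatorname{dist}(y,\ell).$$
The distance $R_y(t)=|x(t)-y|$ then satisfies
$$R_y(t)^2=(t-\zeta(y))(t-\overline{\zeta(y)}).\tag{5}$$

We call the source **visible** if, for some line $\ell\subset\Sigma$, a path in $\{\operatorname{Im}t\ge0\}\setminus\zeta(K)$ joins $\zeta(x_s)$ to the real axis. In other words, the solid obtained by spinning $K$ about $\ell$ neither contains nor encloses $x_s$. Visibility persists when $K$ is slightly enlarged.

Let $x_s^+=(x_{s,1},x_{s,2},|x_{s,3}|)$. This is either the source or its mirror image.

**Lemma 1.** *The source is visible in each of the following cases.*

*(a) $K$ is contained in the union of a closed ball and a countable compact set. Both lie in $\{x_3>0\}\setminus\{x_s^+\}$, and either may be empty.*

*(b) $|x_{s,3}|<\min_{y\in K}y_3$, or $Px_s$ is outside the convex hull of $PK$.*

*Proof.* (a) We have $\zeta(x_s)=\zeta(x_s^+)$ for every line. The map $\zeta$ is 1-Lipschitz, so it sends the ball into a disc of the same radius, which lies in the open upper half plane. Choose $\ell$ in a vertical plane containing $x_s^+$ and the center of the ball. Then $\zeta$ preserves the distance between these two points, so $\zeta(x_s)$ is outside the disc. This remains true if $e$ is rotated slightly.

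Let $y$ belong to the countable set. The equality $\zeta(y)=\zeta(x_s)$ is impossible if $Py=Px_s$, and otherwise it forces $e\perp y-x_s$. We choose $e$ to avoid these countably many directions. The claim follows, because a half plane stays path connected when such a disc and a countable set are removed.

(b) In the first case take $\ell$ through the projection of $x_s$ on $\Sigma$. In the second take $e$ with $e\cdot x_s<\min_K e\cdot y$. In both cases the vertical segment from $\zeta(x_s)$ to the real axis misses $\zeta(K)$. ∎

In [1] the source lies outside vertical double cones that have their tips on the array and contain a box shaped imaging window. This falls under (b). Case (a) also allows the in-line geometry, with the scatterer between the source and the array.

## 3. Recovery of the full data

In this section and the next we assume that the source is visible.

### 3.1. Continuation around the source

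Fix a line as in the definition of visibility and write $\zeta_s=\zeta(x_s)$. Choose a closed disc $\Delta$, centered at $\zeta_s$, that lies in the open upper half plane and misses $\zeta(K)$. Let $\gamma$ be the loop that starts at a real point $t_0$, follows the visibility path until it first meets $\partial\Delta$, goes once around $\partial\Delta$, and returns along the path.

The loop has winding number one about $\zeta_s$. It has winding number zero about $\bar\zeta_s$ and about all $\zeta(y)$ and $\overline{\zeta(y)}$ with $y\in K$. The same loop and disc serve for all the parallel lines
$$x(t)=x_0+\tau e^\perp+te,\qquad |\tau|\le\tau_0,\tag{6}$$
where $e^\perp=e_3\times e$ and $\tau_0>0$ is small.

Write $u^\gamma$ for the analytic continuation along $\gamma$ of a function of $t$. By (5), each $R_y$ with $y\in K$ returns to its initial value, whereas $R=R_{x_s}$ changes sign. These continuations are continuous in $y$, and they are bounded away from zero on a fixed chain of discs along $\gamma$. We may therefore continue under the integrals that define $W$, $W^*$ and $B$, using (2) for the conjugated kernels. This gives
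$$G^\gamma=-\bar G,\quad \bar G^\gamma=-G,\quad W^\gamma=W,\quad (W^*)^\gamma=W^*,\quad B^\gamma=B.\tag{7}$$
Hence $B$ cancels in the difference $F=\Psi-\Psi^\gamma$:
$$F=P\left[\,WG+\left(GJ\bar G-\bar GJG+W\bar G+GW^*\right)+\bar GW^*\right]P^T.\tag{8}$$
The right side of (8) defines $F$ as a real analytic function on all of $\Sigma$.

### 3.2. Separation of the oscillations

Choose $T_0\ge1$ larger than $2|\zeta(y)|$ for all $y\in K\cup\{x_s\}$ and all the lines (6). We call a bounded holomorphic function on $|t|\ge T_0$ an *amplitude*. Amplitudes are holomorphic at infinity. Sums, products and conjugates (on the real axis) of amplitudes are amplitudes.

Starting from the positive real axis,
$$R_y(t)=t\,(1-\zeta(y)/t)^{1/2}(1-\overline{\zeta(y)}/t)^{1/2}$$
extends to $|t|\ge T_0$, and $R_y(t)-t$ is uniformly bounded there. By (1), the matrices $e^{-ikt}G$ and $e^{-ikt}W$ are amplitudes. The three groups of terms in (8) therefore give, for real $t\ge T_0$,
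$$F=e^{2ikt}A_++A_0+e^{-2ikt}A_-,\qquad e^{2ikt}A_+=PWGP^T,\tag{9}$$
with amplitudes $A_+,A_0,A_-$. To quantify how well they can be separated, define
$$\omega(\epsilon)=\epsilon^{1/\log\log(1/\epsilon)},\qquad 0<\epsilon\le e^{-e}.$$
Note that $\epsilon\le\omega(\epsilon)$.

**Lemma 2.** *(a) If a finite sum $\sum_{l\in\mathbb Z} e^{ilkt}A_l(t)$ with amplitudes $A_l$ vanishes for large $t>0$, then every $A_l$ vanishes.*

*(b) Let $A_+,A_0,A_-$ be amplitudes bounded by $M$. If $|e^{2ikt}A_++A_0+e^{-2ikt}A_-|\le\epsilon$ on $|t|=2T_0$, then all three are bounded by $C\omega(\epsilon)^\theta$ on $|t|\ge2T_0$. The constants $C,\theta>0$ depend only on $k$, $T_0$ and $M$.*

Lemma 2 is proved in Appendix A.

### 3.3. Uniqueness

**Theorem 1.** *Let $x_s$ be visible. If two fields of the form (3) have the same coherency matrix on $\mathcal A$, then they have the same $J$, and the same $W$ in the unbounded component of $\mathbb R^3\setminus K$.*

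*Proof.* Formulas (4) and (8) are linear in $(J,W,B)$, so we let $J,W,B,\Psi$ denote the differences of the corresponding quantities. By analyticity, $\Psi=0$ on $\Sigma$. We work on one of the lines (6) and write $r=x(t)-x_s$.

**The tangential part of $W$.** Since $\Psi=0$, we have $F=0$. By (9) and Lemma 2(a), $PWGP^T=0$ on the line. Continuing this identity along $\gamma$ gives a second one, so that
$$PWGP^T=0\quad\text{and}\quad PW\bar GP^T=0.\tag{10}$$
For $R>0$ we have $a\bar b-\bar ab=-4ik^3R^3\ne0$. Thus $I$ and $rr^T$ are linear combinations of $G$ and $\bar G$, and (10) implies
$$PWP^T=0,\qquad (PWr)(Pr)^T=0.$$
The vectors $e_1,e_2,r$ form a basis because $r_3=-x_{s,3}\neq0$. Hence $PW=0$ wherever $Pr\ne0$. The lines (6) fill a strip, so $PW=0$ on $\Sigma$.

**The field $W$ in space.** Let $u$ be a column of $W$. Its first two components are outgoing solutions of the Helmholtz equation in the lower half space, and they vanish on $\Sigma$. Their odd extensions are outgoing solutions on all of $\mathbb R^3$, so they are zero. Then $\nabla\cdot u=0$ gives $\partial_3u_3=0$ in the lower half space. Since $u$ decays, $u_3=0$ there as well. By analyticity, $W=0$ in the unbounded component of $\mathbb R^3\setminus K$.

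**The source.** We are left with $P(GJ\bar G+B)P^T=0$. Continue this identity into $\Delta$, where $B$ is holomorphic. It follows that $PGJ\bar GP^T$ is bounded as $t\to\zeta_s$, that is, as $R\to0$. By (1) and (2),
$$P\left[R^2a(R)I-b(R)rr^T\right]J\left[R^2a(-R)I-b(-R)rr^T\right]P^T=O(R^{10}).\tag{11}$$
In this limit $r$ tends to
$$r_0=i\,(d^2+x_{s,3}^2)^{1/2}e+d\,e^\perp-x_{s,3}e_3,\qquad d=(x_0-x_s)\cdot e^\perp+\tau .$$
We have $r_0\cdot r_0=0$ and $Pr_0\ne0$. Letting $R\to0$ in (11) gives $r_0^TJr_0=0$.

Five different values of $\tau$ give five different points on the smooth projective conic $r\cdot r=0$. A quadratic form that vanishes at these points is a multiple of $r\cdot r$. Therefore $Jv=\lambda v+w\times v$ for some $\lambda\in\mathbb C$ and $w\in\mathbb C^3$. In particular $r^TJr=\lambda R^2$.

Now divide (11) by $R^2$ and let $R\to0$. Since $a(0)=-1$ and $b(0)=-3$, we get
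$$P\left[\lambda\, r_0r_0^T-(w\times r_0)r_0^T+r_0(w\times r_0)^T\right]P^T=0.$$
The symmetric part gives $\lambda=0$. The antisymmetric part says that the third component of
$$(w\times r_0)\times r_0=(w\cdot r_0)\,r_0$$
vanishes. Hence $w\cdot r_0=0$ at the five points. They are not collinear, so $w=0$ and $J=0$. ∎

**Remark 1.** The theorem fails whenever $x_s^+\in K$. If $x_s\in K$, the field $E'=(e^{i\varphi}-1)Gj$ only multiplies the incident field by $e^{i\varphi}$; this is the example of [13]. If $x_{s,3}<0$, put $\mathcal R=\operatorname{diag}(1,1,-1)$. On $\Sigma$ we have $PG(x,x_s^+)\mathcal R=PG(x,x_s)$. Hence a point scatterer at $x_s^+$ with the diagonal polarizability tensor
$$\alpha=(e^{i\varphi}-1)\,\mathcal R\,G(x_s^+,x_s)^{-1}$$
leaves $\Psi$ unchanged for every $J$. By Lemma 1(a), visibility is therefore necessary and sufficient when $K$ is a ball or a finite set.

**Remark 2.** For scalar waves the same argument gives $WG=0$ in place of (10). So in three dimensions one intensity image with a known, visible point source determines the scattered wave. This is exact uniqueness for the planar form of [13, Problem 1.1].

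## 4. Stability analysis

**Theorem 2.** *Let $x_s$ be visible. Let $E_1,E_2$ have the form (3), where $\langle|j_i|^2\rangle^{1/2}$ and the strengths of the $E_i'$ are at most $M$. Suppose that $\|\Psi_1-\Psi_2\|_{\mathcal A}\le\epsilon\le e^{-e}$.*

*(a) There are $C,\theta>0$, depending only on $k,\mathcal A,K,x_s,M$, such that*
$$|J_1-J_2|+\|P(W_1-W_2)\|_{\mathcal A}\le C\,\omega(\epsilon)^\theta .$$

*(b) Suppose also that $J_1=J_2=J$ has rank one or two. Let $E_i'=\Pi_ij_i$, where the columns of $\Pi_i$ are deterministic fields radiated by $K$ with strength at most $M$. Then, with constants that also depend on $J$,*
$$\|P(\Pi_1-\Pi_2)J\|_{\mathcal A}\le C\epsilon^\theta .$$

Part (b) covers the experiment of [1]. It says that polarization data and full data are equivalent up to a Hölder exponent. Its proof replaces Lemma 2(b) by a linear system at each receiver, whose injectivity is established in Appendix B.

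**Lemma 3.** *Let $V\in\mathbb C^{3\times q}$ have rank $q\in\{1,2\}$, and let $\Pi_0$ be a deterministic $3\times3$ matrix field radiated by $K$. Put $S=P(G+\bar G)V$ and $U=P(G+\Pi_0)V$. Then at some $x\in\mathcal A$ the linear map*
$$\mathcal L_x(X,Y)=(XS^*+SY,\;XU^*+UY),\qquad X\in\mathbb C^{2\times q},\ Y\in\mathbb C^{q\times2},$$
*is injective.*

*Proof of Theorem 2.* We use the following standard consequence of the two constants theorem. Suppose that a function continues analytically from a real interval along a fixed finite chain of overlapping discs, with bound $M'$. If it is bounded by $\delta\le M'$ on the interval, then it is bounded by $M'^{1-\theta}\delta^\theta$ on any fixed compact part of the chain. We refer to this as *propagation of smallness*.

By Section 3, it applies uniformly to our functions along real segments, along $\gamma$, along $\partial\Delta$ traversed twice, and around $|t|=2T_0$. Applied on all the lines through a point, it also carries smallness from a disc in $\Sigma$ to any bounded subset of $\Sigma$. The constants $C$ and $\theta$ may change at each use. As before, $J,W,B,\Psi,F$ denote differences in part (a).

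**The estimate of $W$.** Propagation of smallness gives $\Psi=O(\epsilon^\theta)$ near $t_0$ on each line (6), and then $\Psi^\gamma=O(\epsilon^\theta)$ there. Hence
$$F=O(\epsilon^\theta)\quad\text{on }\mathcal A\text{ and on }|t|=2T_0.\tag{12}$$
By Lemma 2(b), $PWGP^T=O(\omega(\epsilon)^\theta)$ for $t\in[2T_0,3T_0]$. Propagating to $t_0$, along $\gamma$ and back gives the same estimate for $PW\bar GP^T$. On this interval $Pr\neq0$, so the linear algebra following (10) has uniformly bounded coefficients. Thus $PW=O(\omega(\epsilon)^\theta)$ on a rectangle in $\Sigma$, and therefore on $\mathcal A$ and on any other bounded subset of $\Sigma$.

**The estimate of $J$.** By (4), the function $Z=P(GJ\bar G+B)P^T$ is $O(\omega(\epsilon)^\theta)$ near $t_0$. The same then holds on $\partial\Delta$ traversed twice. In the variable $(t-\zeta_s)^{1/2}$, the function $Z$ is holomorphic over $\Delta$ except for a possible pole at the origin. By Cauchy's formula, the coefficients of its principal part are $O(\omega(\epsilon)^\theta)$.

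These coefficients depend linearly on $J$ and do not involve $B$. The last step in the proof of Theorem 1 shows that the coefficients from five fixed lines vanish only if $J=0$. An injective linear map on a finite dimensional space has a bounded left inverse, so (a) follows.

**Part (b).** Write $J=VV^*$ with $V$ as in Lemma 3. Put $D=P(\Pi_1-\Pi_2)V$ and $\Pi_0=(\Pi_1+\Pi_2)/2$. Formula (8) and the identity $\Psi_i=P(G+\Pi_i)VV^*(G+\Pi_i)^*P^T$ give
$$F_1-F_2=DS^*+SD^*,\qquad \Psi_1-\Psi_2=DU^*+UD^*.$$
By (12), $\mathcal L_x(D,D^*)=O(\epsilon^\theta)$ on $\mathcal A$.

Measures on $K$ with total variation at most $M$ form a weak-∗ compact set. Hence the admissible fields $\Pi_0$ form a compact set for the norm $\|\cdot\|_{\mathcal A}$. By Lemma 3, each of them has a neighborhood on which the least singular value of $\mathcal L_x$ has a positive lower bound, for all $x$ in some disc of $\mathcal A$. Finitely many of these neighborhoods cover the set. Consequently $D=O(\epsilon^\theta)$ on one of finitely many fixed discs. A last propagation of smallness proves (b). ∎

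The double logarithm in part (a) cannot be removed.

**Proposition 1.** *Let $K$ be a closed ball centered on the positive $x_3$ axis, and let $x_s\notin K$ lie on the same half axis. There are constants $M,C$, a sequence $\epsilon_n\to0$, and pairs of fields as in Theorem 2(a) such that*
$$\|\Psi_1-\Psi_2\|_{\mathcal A}\le\epsilon_n,\qquad \|P(W_1-W_2)\|_{\mathcal A}\ge\omega(\epsilon_n)^{C}.$$

The proof is in Appendix C. In this example $J$ is fixed and has rank one, and the scene emits light that is uncorrelated with the source. Comparison with Theorem 2(b) shows that this unknown background is what destroys Hölder stability.

## 5. Positions and polarizability tensors of point scatterers

Consider scatterers at distinct points $y_1,\dots,y_N\in\{x_3>0\}\setminus\{x_s^+\}$, with tensors $\alpha_n\in\mathbb C^{3\times3}$. In the Foldy–Lax model the scattered field is $E'=\sum_nG(\cdot,y_n)p_n$, where
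$$p_n=\alpha_nE_n,\qquad E_n=G(y_n,x_s)j+\sum_{m\ne n}G(y_n,y_m)p_m .\tag{13}$$
We assume that (13) is uniquely solvable, but not that its Born series converges. Write $p_n=Q_nj$ and $E_n=\Lambda_nj$. We also assume $Q_nJ\ne0$, since otherwise the $n$-th scatterer does not radiate.

**Theorem 3.** *Let $x_s\notin\Sigma$ be known.*

*(a) The coherency matrix on $\mathcal A$ determines $J$, the number and positions of the scatterers, the subspaces $\operatorname{ran}(\Lambda_nJ)$, and the restriction of each $\alpha_n$ to $\operatorname{ran}(\Lambda_nJ)$.*

*(b) Fix $N$ and an invertible $J$. On any compact set of configurations for which all $\Lambda_n$ are invertible, there is a constant $C$ such that*
$$\min_{\pi}\sum_{n=1}^N\left(|y_n-y'_{\pi(n)}|+|\alpha_n-\alpha'_{\pi(n)}|\right)\le C\|\Psi-\Psi'\|_{\mathcal A},$$
*where the minimum is over permutations.*

*Proof.* (a) Given two configurations with the same data, let $K$ be the union of their positions. The source is visible by Lemma 1. By Theorem 1, both configurations have the same $J$ and the same field
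$$W(x)=\sum_nG(x,y_n)Q_nJ,\qquad x\notin K.$$
For a unit vector $v$, the matrix $4\pi k^2R^3G(y+Rv,y)$ tends to the invertible matrix $3vv^T-I$ as $R\to0$. So the singularities of $W$ determine the points $y_n$ and the matrices $Q_nJ$. The second equation in (13) then gives $\Lambda_nJ$, and the first gives $\alpha_n\Lambda_nJ=Q_nJ$.

(b) We first show that the derivative of the data with respect to the configuration is injective. Denote a directional derivative by a dot, and suppose that $\dot\Psi=0$ on $\mathcal A$. Let $\Pi=\sum_nG(\cdot,y_n)Q_n$. The coherency matrices of the two fields $(G+\Pi\pm\dot\Pi)j$ differ by $2\dot\Psi$. Apply Theorem 1 with $K$ a union of small balls around the $y_n$. Since $J$ is invertible, it gives, away from the $y_n$,
$$0=\dot\Pi(x)=\sum_n\left[G(x,y_n)\dot Q_n-(\dot y_n\cdot\nabla_x)G(x,y_n)Q_n\right].$$

Let $v$ be a nonzero column of $Q_n$ and put $r=x-y_n$. The singularity of order $|r|^{-4}$ must vanish, which means that $\nabla(\dot y_n\cdot\nabla)(v\cdot\nabla)|r|^{-1}=0$. Therefore
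$$3(\dot y_n\cdot r)(v\cdot r)=(\dot y_n\cdot v)\,r\cdot r\quad\text{for all }r.$$
The quadratic form on the left has rank at most two, so both sides vanish and $\dot y_n=0$. The remaining singularities give $\dot Q_n=0$. Then $\dot\Lambda_n=0$ by (13), so $\dot\alpha_n\Lambda_n=0$ and $\dot\alpha_n=0$.

We conclude with a standard compactness argument (compare [4]). If the estimate failed, there would be pairs of configurations for which $\|\Psi-\Psi'\|_{\mathcal A}$, divided by the left side, tends to zero. Pass to convergent subsequences. By (a), the two limits agree after relabeling. A limit point of the normalized differences is then a unit vector in the kernel of the derivative, which is a contradiction. ∎

**Remark 3.** Part (a) cannot be improved, even by measuring phases. Changing $\alpha_n$ while keeping its restriction to $\operatorname{ran}(\Lambda_nJ)$ does not change the solution of (13). The $\Lambda_n$ are invertible when the tensors are zero, and hence for generic tensors. For the rank two source and symmetric tensors of [1], we thus generically recover five of the six complex parameters of each tensor, with no phase ambiguity. A source with invertible $J$ gives all six.

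## 6. Imaging with unknown incoherent sources

We now let the scene be a fixed linear scatterer in a known closed ball $\mathcal B\subset\{x_3>0\}$. By this we mean a bounded linear map that takes incident fields, with the supremum norm on $\mathcal B$, to $\mathbb C^3$-valued measures on $\mathcal B$. These measures radiate the scattered field. The cutoff construction of Section 2 puts penetrable media, obstacles and point scatterers inside $\mathcal B$ in this form. The response $\Pi(x,z)$ to a dipole at $z\notin\mathcal B$ is then real analytic in $z$, and its strength is locally bounded in $z$.

A *lamp* is a finite or infinite sequence of distinct points $z_m\in\{x_3>0\}\setminus\mathcal B$ carrying random dipole moments $j_m$. We require
$$\langle j_mj_l^*\rangle=0\ \ (m\ne l),\qquad J_m=\langle j_mj_m^*\rangle\ne0,\qquad \sum_m(\operatorname{tr}J_m)^{1/2}<\infty.$$
If the sequence is infinite, we assume that it converges to a point $z_\infty\in\{x_3>0\}\setminus\mathcal B$ that differs from every $z_m$. All the sources shine at once, and we record one image of
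$$E(x)=\sum_m\left[G(x,z_m)+\Pi(x,z_m)\right]j_m .$$

We call the lamp *complete* if every $J_m$ is invertible and no nonzero real analytic function on $\mathbb R^3\setminus\mathcal B$ vanishes at all the $z_m$. For small $\eta>0$, an example of such points is
$$z_m=z_\infty+\eta\,(1/m,\;e^{-m},\;e^{-m^2}).$$
Indeed, along this sequence a nonzero convergent power series at $z_\infty$ is asymptotic to one of its monomials. That monomial is found by minimizing the third exponent, then the second, and then the first.

We use two classical results about data with phases. At a fixed $k$, the electric far field patterns of all incident plane waves determine each of the following:

1. A refractive index $n\in C^\infty(\mathbb R^3)$ in the equation $\nabla\times\nabla\times E=k^2nE$, where $\operatorname{Re}n>0$, $\operatorname{Im}n\ge0$ and $n-1$ has compact support ([6] and [5, Chapter 10]).
2. A bounded perfect conductor with smooth boundary and connected exterior ([5, Theorem 7.1]).

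**Theorem 4.** *Let both the lamp and the scatterer be unknown.*

*(a) The coherency matrix on $\mathcal A$ determines the points $z_m$, the matrices $J_m$, and the fields $\Pi(\cdot,z_m)J_m$ outside $\mathcal B$.*

*(b) If the lamp is complete, the coherency matrix determines $\Pi(x,z)$ for all $x,z\notin\mathcal B$. In particular, it determines a scatterer in the interior of $\mathcal B$ within either of the two classes above.*

*Proof.* (a) Consider two configurations with the same data. Let $\mathcal Z$ be the union of the closures of their lamps. Let $z\in\mathcal Z$ differ from the limit points, of which there are at most two. Then $K=\mathcal B\cup(\mathcal Z\setminus\{z\})$ is compact and has connected complement, and $z$ is visible by Lemma 1.

Both fields have the form (3) with $x_s=z$, where $j=0$ if $z$ does not belong to the lamp. The other sources are uncorrelated with $j$, so $W=\Pi(\cdot,z)J$. By Theorem 1, both configurations have the same $J$ and the same $\Pi(\cdot,z)J$.

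Thus the lamps agree except possibly at the limit points. If one lamp is infinite, then so is the other, and their limits coincide. This common limit belongs to neither lamp, so there are no exceptions.

(b) By (a), the two responses agree at every $z_m$. By completeness they agree for all $z\notin\mathcal B$. For a unit vector $v$ we have
$$4\pi\rho\, e^{-ik\rho}\,G(x,-\rho v)\to(I-vv^T)e^{ikv\cdot x}\quad\text{as }\rho\to\infty,$$
uniformly on $\mathcal B$. Hence the scattered fields of all plane waves agree, and the quoted results apply. ∎

## 7. Summary and future work

For a visible source, one polarization image contains all the information in the phase resolved experiment. This holds without weak scattering or high frequency assumptions, and without knowing the polarization of the source. We have also found the modulus of continuity with which this information can be extracted.

Several questions remain. We have proved that visibility is necessary only for balls and finite sets, and we do not know the exact condition for general $K$. Our proofs use analytic continuation, so the exponents $\theta$ may be small, and we have not tracked their dependence on $k$ and on the aperture. Doing so would connect the present results with the resolution analysis of [1]. Theorem 4 is a uniqueness statement only. Finally, scatterers on a dielectric substrate would require a substitute for the amplitudes of Section 3.2.

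## Appendix A. Proof of Lemma 2

(a) The identity extends to $|t|\ge T_0$. Let $l$ be the largest index with $A_l\ne0$. Dividing by $e^{ilkt}$ shows that $A_l$ decays exponentially along the negative imaginary axis. Since $A_l$ is holomorphic at infinity, it vanishes. This is a contradiction.

(b) We may take the functions to be scalar, not all zero, and bounded by $M=1$. Let $F=e^{2ikt}A_++A_0+e^{-2ikt}A_-$, and put
$$m(T)=\max_{|t|=T}\max(|A_+|,|A_0|,|A_-|),\qquad f(T)=\max_{|t|=T}|F|.$$
The function $m$ is nonincreasing. By the three circles theorem, $\log m$ and $\log f$ are convex functions of $\log T$. Define $n\ge0$ by $m(2T_0)=e^{-n}$. Since $m(T_0)\le1$, convexity gives, for $T\ge2T_0$,
$$m(4T)\ge e^{-2n}m(T),\qquad m(T)\ge e^{-n\log_2(T/T_0)}.\tag{14}$$

We claim that there are constants $C_1,c_1>0$, depending only on $k$, such that
$$\max(f(T),f(2T))\le e^{-T}m(T)\quad\Longrightarrow\quad m(4T)\le C_1e^{-c_1T}m(T).\tag{15}$$
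To prove this, normalize so that $m(T)=1$. On the arc $|t|=T$, $\operatorname{Im}t\le-T/2$, we have $|e^{2ikt}|\ge e^{kT}$, and hence $|A_+|\le3e^{-kT}$. The angle of this arc does not depend on $T$. The two constants theorem in $\{|t|>T\}\cup\{\infty\}$ gives
$$|A_+|\le3e^{-\theta_1kT}\quad\text{for }|t|\ge2T,$$
with an absolute constant $\theta_1\in(0,1)$. The opposite arc gives the same bound for $A_-$.

On the arcs $|t|=2T$, $|\operatorname{Im}t|\le\theta_1T/4$, it follows that
$$|A_0|\le e^{-T}+6e^{-\theta_1kT/2}.$$
These arcs also have a fixed angle. A second use of the two constants theorem bounds $A_0$ on $|t|=4T$ and proves (15).

Now take $T=C_2(n+1)$, with $C_2$ so large that $T\ge2T_0$ and $C_1e^{-c_1T}<e^{-2n}$ for every $n\ge0$. By (14), the conclusion of (15) is false. Hence $f(T')>e^{-T}m(T)$ for some $T'\in\{T,2T\}$. We also have $f(2T')\le3e^{8kT}m(T)$. The convexity of $\log f$ now yields
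$$\epsilon\ge f(2T_0)\ge e^{-T}m(T)\left(3e^{(8k+1)T}\right)^{-\log_2(T'/(2T_0))}.$$
Together with (14), this gives $\log(1/\epsilon)\le C(n+2)\log(n+2)$. Therefore
$$n+2\ge\theta\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
for some $\theta>0$. This says that $m(2T_0)\le e^2\omega(\epsilon)^\theta$. ∎

## Appendix B. Proof of Lemma 3

**The matrix $H=P\bar GV$ has rank $q$ somewhere on $\Sigma$.** By adding a column we may assume that $V=[v_1,v_2]$. Let $n=v_1\times v_2\ne0$. For $R>0$ the numbers $a$ and $a-b=2-2ikR$ are nonzero. So $G$ is invertible, and $G^{-1}$ is a nonzero multiple of $(a-b)R^2I+b\,rr^T$. Moreover
$$\det H=e_3\cdot(\bar Gv_1\times\bar Gv_2)=(\det\bar G)\;e_3^T\bar G^{-1}n.$$
If this vanished on $\Sigma$, we would have
$$(2+2ikR)R^2n_3-\overline{b(R)}\,x_{s,3}\,(r\cdot n)=0\quad\text{on }\Sigma.$$
Divide by $R^3$ and go to infinity in a horizontal unit direction $v$. This gives $2ikn_3=k^2x_{s,3}\,v\cdot n$ for every such $v$. Comparing $v$ with $-v$ shows that $n=0$, which is a contradiction.

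By analyticity we can now fix one of the lines (6) and a $q\times q$ minor $\mu$ such that $\mu(H)\not\equiv0$ on this line. For large $t>0$ put $z=e^{ikt}$ and write
$$PGV=zg,\qquad H=z^{-1}h,\qquad U=zu,$$
where $g,h,u$ are amplitudes.

**The minor $\mu(U)$ is not identically zero on the line.** Otherwise, continuation along $\gamma$ would give $\mu(-H+P\Pi_0V)=0$. This is a Laurent polynomial in $z$ whose coefficients are amplitudes. The coefficient of $z^{-q}$ is $\mu(-h)\not\equiv0$, which contradicts Lemma 2(a).

**Injectivity.** Substitute $X=zX'$ and $Y=z^{-1}Y'$ in $\mathcal L_x$, and divide its first component by $z^2$. Since $S=zg+z^{-1}h$, the resulting map is
$$(X',Y')\mapsto\left(X'h^*+z^{-2}(X'g^*+gY')+z^{-4}hY',\;\;X'u^*+uY'\right).$$
Its maximal minors are polynomials in $z^{-2}$ whose coefficients are amplitudes. Their constant coefficients are the maximal minors of
$$(X',Y')\mapsto(X'h^*,\;X'u^*+uY').$$
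This last map is injective wherever both $h$ and $u$ have rank $q$. Hence one of the constant coefficients is not identically zero. By Lemma 2(a), the corresponding minor of the full map is nonzero for some $t$.

Thus $\mathcal L_x$ is injective somewhere on $\Sigma$. Its minors are real analytic in $x$, so it is also injective somewhere in $\mathcal A$. ∎

## Appendix C. Proof of Proposition 1

We use axial multipoles, with coefficients chosen by a Padé type cancellation. The constants $C$ below are independent of $m$ and $n$.

**Multipoles.** Let $(0,0,L)$ be the center of $K$. Put $y_\sigma=(0,0,\sqrt{L^2+\sigma})$, and define $\sigma_s$ by $x_s=y_{\sigma_s}$. Let
$$g(s)=\frac{e^{ik\sqrt s}}{\sqrt s},\qquad u(x,\sigma)=-\frac{\pi k^2}{\sqrt{L^2+\sigma}}\,G(x,y_\sigma)e_3 .$$
Since $4\pi G(x,y)=(I+k^{-2}\nabla\nabla^T)g(|x-y|^2)$, we have on $\Sigma$
$$Pu(x,\sigma)=g''(s+\sigma)\,Px,\qquad s=|Px|^2+L^2 .$$

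For $m\ge2$ let $c_m=m!\binom{-1/2}{m}$, so that $|c_m|\ge2^{-m}m!$. Define
$$u_m=c_m^{-1}\partial_\sigma^{m-2}u(\cdot,0),\qquad \phi_m=g^{(m)}/c_m .$$
Then $Pu_m=\phi_m(s)Px$ on $\Sigma$. Cauchy estimates in $\sigma$ bound $u_m$ and its first two derivatives by $C^m$ on a fixed spherical shell in $K$. By the cutoff construction, $u_m$ agrees outside $K$ with a field radiated by $K$ with strength at most $C^m$.

The function $\operatorname{Im}g=\sin(k\sqrt s)/\sqrt s$ extends to an entire function bounded by $Ce^{k\sqrt{|s|}}$. The same holds for $\psi=\operatorname{Im}g''$. Cauchy estimates on circles of radius $m^2$ give
$$|\operatorname{Im}\phi_m|\le C^mm^{-2m}\quad\text{on bounded subsets of }(0,\infty).\tag{16}$$
Termwise differentiation of $\operatorname{Re}g$ gives
$$\xi_m(s):=\sqrt s\,\operatorname{Re}\phi_m=s^{-m}\Big(1+\sum_{p\ge1}a_{mp}s^p\Big),\qquad a_{mp}=\frac{(-k^2)^p}{(2p)!}\prod_{l=1}^p\frac{l-\frac12}{l-\frac12-m}.$$
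Suppose that $p_1$ of the denominators in the product are negative and $p_2$ are positive. Their product then has modulus at least $2^{-p}p_1!\,p_2!\ge4^{-p}p!$. Hence
$$|a_{mp}|\le(2k)^{2p}/(2p)!.\tag{17}$$
In particular $\xi_m$ is holomorphic on $\mathbb C\setminus\{0\}$, and $|\xi_m|\le|s|^{-m}e^{2k\sqrt{|s|}}$.

**Cancellation.** For real coefficients $\beta_m,\beta_m'$ put
$$X=\sum_{m=n}^{3n}\beta_m\xi_m,\qquad Y=\sum_{m=n}^{3n}\beta'_m\xi_m,\qquad Z=X\,\psi(s+\sigma_s)-Y\,\psi(s).$$
We require the Laurent coefficients of $s^{-3n},\dots,s^n$ in $Z$ to vanish. These are $4n+1$ real linear equations in $4n+2$ unknowns. Choose a solution whose largest coefficient has modulus one. Then $Z$ is entire, vanishes to order at least $n+1$ at zero, and is bounded by $C^n$ on $|s|=n^2$. The Schwarz lemma gives
$$|Z|\le C^nn^{-2n}\quad\text{on bounded sets}.\tag{18}$$

**A lower bound.** Fix $\rho\in(0,1)$ with $\cosh(2k\sqrt\rho)\le3/2$. Use the norm $\|\sum b_ps^p\|=\sum|b_p|\rho^p$ on Laurent series. By (17),
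$$\|X\|\ge\tfrac12\sum_m|\beta_m|\rho^{-m},$$
and similarly for $Y$. So one of them has norm at least $1/2$. By Cauchy estimates, it has modulus at least $1/6$ somewhere in the annulus $\rho/2\le|s|\le2\rho$.

Let $\mathcal I$ be a nondegenerate compact interval of values taken by $s$ on $\mathcal A\setminus\{0\}$, chosen so that $\psi$ has no zeros on it. Both $X$ and $Y$ are bounded by $C^n$ on fixed compact subsets of $\mathbb C\setminus\{0\}$. Propagation of smallness from $\mathcal I$ to the annulus therefore shows that $\max_{\mathcal I}(|X|+|Y|)\ge C^{-n}$. On $\mathcal I$ we have $|Y|\le C(|X|+|Z|)$. By (18),
$$\max_{\mathcal I}|X|\ge C^{-n}\quad\text{for large }n.\tag{19}$$

**The two fields.** Put
$$v=iC_0^{-n}\sum_m\beta_mu_m,\qquad v'=iC_0^{-n}\sum_m\beta_m'u_m,$$
with $C_0$ so large that both have strength at most one. Let $\chi,\chi'$ be independent random variables with mean zero and variance one, and define
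$$E_\pm=\chi\,\big(u(\cdot,\sigma_s)\pm v\big)+\chi'\,\big(u(\cdot,0)\mp v'\big).$$
These fields have the form (3), with bounds independent of $n$ and with the same source moment $j=-\pi k^2\chi e_3/x_{s,3}$. By (16),
$$\Psi_+-\Psi_-=4C_0^{-n}\left[s^{-1/2}Z(s)+O(C^nn^{-2n})\right](Px)(Px)^T.$$
By (18), this is bounded on $\mathcal A$ by $\epsilon_n=n^{-n}$ for large $n$.

On the other hand, $W_+-W_-=-2\pi k^2x_{s,3}^{-1}\,v\,e_3^T$. By (16) and (19), $\|P(W_+-W_-)\|_{\mathcal A}\ge C^{-n}$. Since $\omega(\epsilon_n)\le e^{-n/2}$, the proposition follows. ∎
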